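# On the polylogarithmic complexity of concave mildly nonlinear systems with a fixed number of components

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider mildly nonlinear systems with $N$ cells and a fixed number $k$ of unknowns per cell. All components are transported by the same nonsingular M-matrix, which need not be symmetric, and interact within each cell through a concave cooperative nonlinearity that does not decrease when a positive constant is added to all of them. For such systems the Jacobi-Newton method converges monotonically, but it may need $N$ iterations. We construct a nonlinearly preconditioned monotone method that halves an error bound at the cost of $O(\log^{3k-1}(N\kappa))$ sparse linear solves and local sweeps, where $\kappa$ is a condition number of the matrix. The estimate holds for every initial guess and does not depend on the nonlinearity. In particular, optimal switching problems with a fixed number of modes and a common generator can be solved in nearly linear randomized time, however small the positive switching costs are.

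**Keywords:** Mildly nonlinear systems, nonlinear preconditioning, monotone convergence, iteration complexity, optimal switching

**MSC (2020):** 65H10, 65K15, 65Y20, 90C40

## 1 Introduction

Given positive integers $N$ and $k$, we look for vectors $u_1,\dots,u_N\in\mathbb R^k$ such that
$$f_i(u_i)+\sum_{j=1}^N L_{ij}u_j=b_i,\qquad 1\le i\le N. \tag{1}$$
Solving the $i$-th equation for $u_i$ leads to the block Jacobi form
$$u=G(u),\qquad G(u)_i=g_i\big((Pu)_i\big),\qquad (Pu)_i=\sum_j P_{ij}u_j, \tag{2}$$
where $P=I-\operatorname{diag}(L)^{-1}L$ and $g_i(y)=(L_{ii}I+f_i)^{-1}(b_i+L_{ii}y)$. We work directly with (2), which also accommodates multivalued $f_i$, and we make two assumptions.

$(A_1)$ $L$ is a nonsingular M-matrix, and a number $\kappa\ge2$ with $\|(I-P)^{-1}\|\le\kappa$ is known.

$(A_2)$ Each $g_i:\mathbb R^k\to\mathbb R^k$ is *admissible*: its components are convex and nondecreasing in every variable, and $g_i(y+t)\le g_i(y)+t$ for all scalars $t\ge0$.

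Throughout, $\|\cdot\|$ is the maximum norm. Inequalities, maxima, products and quotients of vectors are taken entrywise, and a scalar added to a vector is added to every entry. We identify $u$ with a vector $(u_{ia})$ indexed by $Z=\{1,\dots,N\}\times\{1,\dots,k\}$. A *sweep* is one evaluation of every $g_i$, together with a subgradient of each of its components.

Assumption $(A_2)$ involves neither smoothness nor a bound on the stiffness of $f_i$. For $k=1$ it is satisfied by the porous medium and Richards nonlinearities studied by Brenner [4], whose work is our starting point. For $k\ge2$ it covers concave cooperative reaction terms, the quasi-variational inequalities of optimal switching [5], [8], [20], and Markov decision processes with $k$ controlled states in an uncontrolled environment. These examples are discussed in Section 3.

The Jacobi-Newton method of [4] is Newton's method applied to (2). Its global convergence comes from the Monotone Newton Theorem [17], and the experiments in [4] indicate that it is insensitive to stiffness. It is, however, sensitive to the size of the problem. Take $k=1$, $u_1=1$ and $u_i=\max(0,u_{i-1}-\frac1{2N})$ for $i\ge2$. Starting from zero, each iteration corrects a single cell, and the error stays above $1/2$ until iteration $N$. The same layer-by-layer behavior is established for discretized obstacle problems in [18].

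Let us recall the available complexity estimates. Newton's method for (2) is Howard's policy iteration [19]. It terminates in $O(N)$ steps for scalar obstacle problems [3], and the general estimates for discounted problems are polynomial in $\kappa$ [19], [22]. The convergence estimates for iterated optimal stopping [2] deteriorate as the switching costs tend to zero. For piecewise affine $g_i$, interior point methods require about $\sqrt{kN}$ linear solves, up to logarithms [13].

More is known for scalar obstacle problems with symmetric $L$. There, about $N^{1/3}$ solves suffice [21], and a nearly linear time algorithm based on graph elimination exists [6]. A polylogarithmic number of solves was recently obtained for the scaling of symmetric M-matrices [14], by an argument which, as its authors point out, does not extend to obstacle problems. We know of no published polylogarithmic bound for the class $(A_1)$–$(A_2)$.

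We prove such a bound for every fixed $k$. Starting from any $u_0$, the solution of (2) can be computed within $\varepsilon\|u_0-G(u_0)\|$, for $0<\varepsilon<1$, using
$$O\big(\log^{3k-1}(N\kappa)\,\log(\kappa/\varepsilon)\big)$$
sweeps and sparse linear solves. The constant depends on $k$ only. The method uses the same local information as the Jacobi-Newton method, but it is a different, recursive algorithm. It has three ingredients.

1. Given an affine minorant of the $g_i$ with stochastic matrices, we build a nonlinear preconditioner whose evaluation is a problem with $k-1$ components.
2. The preconditioned equation is a linear program with nonnegative constraint coefficients. A logarithmic number of multiplicative updates solves it to any fixed relative accuracy.
3. A suitable minorant is found by solving an auxiliary system that commutes with the addition of constants.

The preconditioner is a variant of nonlinear elimination [12] and field splitting [15]. The multiplicative updates adapt the methods of [16] and [9] for packing and covering problems, and their combination with blocking flows as in [11]. A flow interpretation of optimal stopping appears in [10], and recovering a policy from occupation measures is classical [19]. Our contribution is the reduction from $k$ to $k-1$ components that makes these tools applicable, and the resulting bound.

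Section 2 contains the construction and its analysis, including inexact linear solves. Section 3 gives applications and describes the limits of the result.

## 2 Convergence analysis

We call $u$ a *lower solution* of (2) if $u\le G(u)$, and an *upper solution* if $u\ge G(u)$. Let $\nu$ be the number of nonzero entries of $L$, and let $\ell=\ln(2N\kappa)$.

**Theorem 2.1 (Polylogarithmic complexity)** *For every $k\ge1$ there is a constant $C_k$ with the following property. Under $(A_1)$–$(A_2)$, system (2) has a unique solution $u^*$. For any $u_0$, a deterministic algorithm generates upper solutions $\bar u_0\ge\bar u_1\ge\dots$ such that*
$$0\le \bar u_n-u^*\le 2^{1-n}\kappa^2\,\|u_0-G(u_0)\|. \tag{3}$$
*Each iteration uses at most $C_k\ell^{3k-1}$ sweeps and at most $C_k\ell^{3k-1}$ linear solves with nonsingular M-matrices. The total number of nonzero entries of these matrices, and the number of remaining arithmetic operations, are at most $C_k\nu\ell^{3k-1}$.*

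The proof is completed in Section 2.3. We begin with a normalization. The vector $\omega=(I-P)^{-1}\mathbf 1$ satisfies $1\le\omega\le\kappa$ and $P\omega=\omega-1\le(1-1/\kappa)\omega$. In the unknowns $u_i/\omega_i$ the local mappings become $g_i(\omega_i\,\cdot)/\omega_i$, which are admissible. At the cost of one factor $\kappa$ in (3), we may therefore assume
$$P\ge0,\qquad P\mathbf 1\le\theta:=1-1/\kappa. \tag{4}$$

From now on, a *system* means (2) with (4) and $(A_2)$. This class is preserved by the substitutions $u\mapsto(u-v)/r$ with $r>0$, and the maximum of two admissible mappings is admissible. Constants in $O(\cdot)$ depend only on $k$.

**Lemma 2.1 (Comparison)** *Let $\mathcal T$ be an order-preserving mapping of $\mathbb R^d$ such that $\mathcal T(u+t)\le\mathcal T(u)+\theta t$ for $t\ge0$.*

1. *$\mathcal T$ is a $\theta$-contraction. Its fixed point lies above all lower solutions and below all upper solutions.*
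2. *Maxima of lower solutions are lower solutions, and minima of upper solutions are upper solutions.*
3. *Let $t\ge0$. If $u\le\mathcal T(u)+t$, then $u-\kappa t$ is a lower solution. In particular, a vector within distance $t$ of a lower solution becomes one after subtracting $2\kappa t$. The symmetric statements hold for upper solutions.*

*Proof:* The contraction property follows from $u\le v+\|u-v\|$. The iterates of a lower solution increase to the fixed point, and those of an upper solution decrease to it. The second assertion follows from monotonicity. Finally, $\mathcal T(u-\kappa t)\ge u-t-\theta\kappa t=u-\kappa t$. □

The lemma applies to $G$, which gives existence and uniqueness of $u^*$.

A sweep at $v$ provides a *tangent* $A$ of $G$, that is, an affine mapping $A(u)_i=d_i+D_i(Pu)_i$ with $A\le G$ and $A(v)=G(v)$. By $(A_2)$, each $D_i$ is nonnegative with row sums at most one. We call it *stochastic* if all its row sums equal one.

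### 2.1 A preconditioner with one component less

In Sections 2.1 and 2.2 we assume that stochastic matrices $D_i=(D_i^{st})$ are given, such that
$$g_i(y)\ge D_iy\quad\text{for all } y \text{ and } i,\qquad\text{and}\qquad u^*\le1. \tag{5}$$
Define the matrix $Q$ on $\mathbb R^Z$ by $(Qw)_i=D_i(Pw)_i$, and let $M=(I-Q)^{-1}$. Then $M\ge I$ entrywise and $\|M\|\le\kappa$. Moreover $u^*\ge Qu^*$, so that $u^*\ge0$.

For $w\in\mathbb R^Z$ we introduce $k$ copies $U^1,\dots,U^k\in\mathbb R^Z$ of the unknown. In copy $s$ the component $s$ is frozen, and the copies are mixed by the matrices $D_i$:
$$U^s_{is}=w_{is},\qquad U^s_{ia}=\sum_{t=1}^k D_i^{st}\,G(U^t)_{ia}\quad(a\ne s). \tag{6}$$
Lemma 2.1, applied to the free unknowns, shows that (6) has a unique solution $U(w)$. This solution is $1$-Lipschitz in $w$. The preconditioned mapping is
$$R(w)_{is}=\sum_{t=1}^kD_i^{st}\,G\big(U^t(w)\big)_{is}. \tag{7}$$
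For $k=1$ there are no free unknowns and $R=G$.

**Lemma 2.2** *The components of $R$ are convex, and $R(u^*)=u^*$. In addition:*

1. *If $w\ge R(w)$, then $\min_sU^s(w)$ is an upper solution of (2) lying below $w$.*
2. *If $w\le\max(R(w),Qw)$, then $\max_sU^s(w)$ is a lower solution of (2) lying above $w$.*
3. *Every affine minorant $w\mapsto\gamma+Kw$ of $R$ satisfies $K\mathbf 1\le\theta$ and*
$$B:=(I-K)M\ge I\quad\text{entrywise.} \tag{8}$$

*Proof:* The right-hand side of (6) is convex and nondecreasing in all its arguments. Its fixed point iterates starting from zero are therefore convex in $w$, and so are $U$ and $R$. Since the $D_i$ are stochastic, $U^1=\dots=U^k=u^*$ solves (6) for $w=u^*$. Hence $R(u^*)=u^*$.

Let $w\ge R(w)$ and $u=\min_sU^s$. The inequality $U^s_{ia}\ge\sum_tD_i^{st}G(U^t)_{ia}\ge G(u)_{ia}$ then holds for all $a$, including $a=s$. Thus $u\ge G(u)$, and $u_{is}\le U^s_{is}=w_{is}$.

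Likewise, $u=\max_sU^s$ satisfies $u\ge w$, and $U^s_{ia}\le G(u)_{ia}$ for $a\neq s$. We also have $R(w)\le G(u)$ and $Qw\le Qu\le G(u)$. This proves the second assertion.

For the third, take $\phi\in\mathbb R^Z$ with $\phi\ge Q\phi$, which implies $\phi\ge0$. Set $\hat U^s_{ia}=U^s_{ia}(w)+\phi_{is}$. Within one cell and one copy, all components are shifted by the same amount, so $(A_2)$ gives
$$\sum_tD_i^{st}G(\hat U^t)_{ia}\le\sum_tD_i^{st}G(U^t)_{ia}+(Q\phi)_{is}.$$
Consequently $\hat U$ is an upper solution of (6) with data $w+\phi$, and
$$R(w+\phi)\le R(w)+Q\phi .$$
It follows that $\gamma+\lambda K\phi\le R(\lambda\phi)\le R(0)+\lambda Q\phi$ for every $\lambda>0$, whence $K\phi\le Q\phi$. The choice $\phi=\mathbf 1$ gives $K\mathbf 1\le\theta$. The choice $\phi=M\rho$ gives $B\rho\ge\rho$ for all $\rho\ge0$, which is (8). □

Inequality (8) is the purpose of the preconditioner. In the variable $\rho=(I-Q)w\geq 0$, the condition $w\ge R(w)$ becomes a family of constraints $B\rho\ge\gamma$ with nonnegative coefficients.

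**Lemma 2.3 (Evaluation of the preconditioner)** *For $k\ge2$, problem (6) is equivalent to a system with $k-1$ components, $k^2N$ cells, $O(\nu)$ nonzero entries and the same $\kappa$. For every $k$, an approximation of $U(w)$ within $\eta$ yields, after $k$ sweeps, an affine minorant of $R$ with*
$$K\ge0,\qquad R(w)\le\gamma+Kw+3\kappa\eta. \tag{9}$$
*This minorant is represented by a sparse linear system.*

*Proof:* Use cells $(i,s,t)$ with unknowns $X_{ist}=(G(U^t)_{ia})_{a\ne s}\in\mathbb R^{k-1}$. Component $t$ of $(PU^t)_i$ is the known number $(Pw)_{it}$. Its other components form the vector $\sum_{j,t'}P_{ij}D_j^{tt'}X_{jtt'}$, and these coefficients satisfy (4). The local mapping is $g_i$ with argument $t$ frozen and value $s$ deleted, which is admissible.

Let $\tilde U$ be the approximation, with its frozen entries set exactly. In (6) and (7), replace $G(U^t)$ by its tangent at $\tilde U^t$. This defines an affine mapping $w'\mapsto\gamma+Kw'$ with $K\ge0$, which lies below $R$ by comparison.

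The residual of $\tilde U$ is the same in the original and the linearized equations, and it is at most $2\eta$. The linearized solution is thus within $2\kappa\eta$ of $\tilde U$. Hence $R(w)$ and $\gamma+Kw$ are within $\eta$ and $2\kappa\eta$, respectively, of the right-hand side of (7) evaluated at $\tilde U$. □

The matrix $K$ is never formed. Whenever it occurs, we keep the free unknowns of the linearized problem (6). Every linear system below then has a sparse matrix $I-T$ or $(I-T)^{\mathsf T}$, with $T\ge0$ and $T\mathbf 1\le\theta$.

### 2.2 Solution of the preconditioned problem

Fix a vector $\pi>0$ in $\mathbb R^Z$ whose entries sum to one, and numbers $0<\delta\le1/8$ and $0<\tau\le1$. Set
$$m=M^{\mathsf T}\pi,\qquad \zeta=\frac{\tau}{6\kappa},\qquad J=\Big\lceil\delta^{-3}\ln\frac1{\delta\zeta\pi_{\min}}\Big\rceil,\qquad\rho_1=\zeta\mathbf 1 .$$
Note that $m\ge\pi$ and $m^{\mathsf T}\mathbf 1\le\kappa$. For $n=1,\dots,J$ we perform the following steps.

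1. Compute $w_n=M\rho_n$. Solve (6) within $\zeta/(12\kappa)$, and take the minorant $(\gamma_n,K_n)$ of Lemma 2.3.
2. Let $S_n\subset Z$ be the set of indices at which $\gamma_n+K_nw_n-w_n\ge\zeta/2$.
3. Let $H_n$ have the rows of $K_n$ on $S_n$ and the rows of $Q$ elsewhere. Solve $(I-H_n)^{\mathsf T}x_n=\pi$. Let $y_n$ equal $x_n$ on $S_n$ and zero elsewhere.
4. Set
$$\beta_n=1-\frac{x_n-y_n}{m},\qquad \rho_{n+1}=\rho_n\big(1+\delta(\beta_n-\delta)\big). \tag{10}$$

The only property of $S_n$ that we shall use is the following consequence of (9):
$$\gamma_n+K_nw_n\ge w_n\ \text{ on } S_n,\qquad R(w_n)\le w_n+\zeta\ \text{ off } S_n. \tag{11}$$

**Remark 2.1** In the language of control, $Q$ describes a reference strategy and $R$ describes the best excursion away from it. The vector $\rho_n$ is a price per unit of time. Step 3 starts a profitable excursion whenever no other is in progress, and $\beta_n$ is the fraction of visits to a state that are occupied by excursions. This interpretation is not used in the proofs.

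**Proposition 2.1** *Assume (5). The above iteration, followed by a bounded number of linear solves and two approximate solutions of (6), provides a lower solution $\underline u$ and an upper solution $\bar u$ of (2) with*
$$\pi^{\mathsf T}(\bar u-\underline u)\le8\delta\,\pi^{\mathsf T}u^*+\tau. \tag{12}$$

*Proof:* Write $B_n=(I-K_n)M$, and let $\bar\rho$ and $\bar\beta$ be the means of $\rho_n$ and $\beta_n$ over $1\le n\le J$.

*Bounds on the iterates.* We have $x_n\ge0$. Multiplying $x_n^{\mathsf T}(I-H_n)=\pi^{\mathsf T}$ by $M$ gives $m=B_n^{\mathsf T}y_n+(x_n-y_n)$. In view of (8),
$$m\beta_n=B_n^{\mathsf T}y_n,\qquad0\le\beta_n\le1,\qquad\beta_n=1\ \text{ on }S_n. \tag{13}$$
In particular $\rho_n>0$. Using successively (11), the inequality $\gamma_n+K_nu^*\le u^*$, and $u^*\ge Qu^*$, we obtain
$$(m\beta_n)^{\mathsf T}\rho_n=y_n^{\mathsf T}(I-K_n)w_n\le y_n^{\mathsf T}\gamma_n\le x_n^{\mathsf T}(I-H_n)u^*=\pi^{\mathsf T}u^*\le1. \tag{14}$$
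Hence $m^{\mathsf T}\rho_{n+1}\le(1-\delta^2)m^{\mathsf T}\rho_n+\delta$. By induction $m^{\mathsf T}\rho_n\le1/\delta$, so that
$$\rho_n\le 1/(\delta\pi_{\min}),\qquad 1\le n\le J+1. \tag{15}$$
We take logarithms in (10), and use $\ln(1+x)\ge x-x^2$ for $|x|\le1/2$ together with $(\beta_n-\delta)^2\le\beta_n+\delta^2$. This gives
$$\delta^3J\ge\ln(\rho_{J+1}/\rho_1)\ge\delta J\big((1-\delta)\bar\beta-\delta-\delta^3\big).$$
Since $\delta\le1/4$, it follows that
$$\bar\beta\le q:=\delta(1+3\delta). \tag{16}$$

*The upper solution.* Define
$$\bar w=M\Big(\frac{\bar\rho}{1-q}+\zeta\Big).$$
By convexity, $R$ has an affine minorant $(\gamma,K)$ that is exact at $\bar w$. It is needed only for the proof. Let $B=(I-K)M$ and fix $z\in Z$.

By (13) and (16), $z\notin S_n$ for at least $(1-q)J$ values of $n$. For these values, (11) gives $\gamma_z-\zeta\le(B\rho_n)_z$. Since $B\rho_n\ge0$ for every $n$, we deduce that $\gamma_z-\zeta\le(B\bar\rho)_z/(1-q)$. As $B\mathbf 1\ge1$, this implies $\gamma\le(I-K)\bar w$, that is, $R(\bar w)\le\bar w$. Moreover,
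$$\pi^{\mathsf T}\bar w\le\frac{m^{\mathsf T}\bar\rho}{1-q}+\kappa\zeta. \tag{17}$$

*The lower solution.* Put $\hat y_n=y_n/(qJ)$ and $\hat y_0=m(1-\bar\beta/q)\ge0$. By (13), $\hat y_0+\sum_{n\ge1}B_n^{\mathsf T}\hat y_n=m$, or equivalently
$$\hat y_0^{\mathsf T}(I-Q)+\sum_{n=1}^J\hat y_n^{\mathsf T}(I-K_n)=\pi^{\mathsf T}. \tag{18}$$
In particular $\sum_{n\ge0}\hat y_n\ge\pi>0$. Let $\underline w$ solve the linear system, written with entrywise products,
$$\hat y_0\,(\underline w-Q\underline w)+\sum_{n=1}^J\hat y_n\,(\underline w-K_n\underline w-\gamma_n)=0. \tag{19}$$
Each row expresses $\underline w_z$ as a convex combination of $(Q\underline w)_z$ and the numbers $(\gamma_n+K_n\underline w)_z$. Therefore (19) is uniquely solvable, and $\underline w\le\max(Q\underline w,R(\underline w))$. Lemma 2.2 gives $\underline w\le u^*$. Also $\underline w\ge0$, because $\gamma_n\ge B_n\rho_n\ge0$ on $S_n$.

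Summing the rows of (19), and using (18) and (14), we find
$$\pi^{\mathsf T}\underline w=\sum_{n=1}^J\hat y_n^{\mathsf T}\gamma_n\ge\frac1{qJ}\sum_{n=1}^J(m\beta_n)^{\mathsf T}\rho_n .$$
On the other hand, summation of (10) yields
$$\delta\sum_{n=1}^J(m\beta_n)^{\mathsf T}\rho_n-\delta^2J\,m^{\mathsf T}\bar\rho=m^{\mathsf T}(\rho_{J+1}-\rho_1)\ge-\kappa\zeta .$$
Since $\delta qJ\ge1$, we conclude that
$$\pi^{\mathsf T}\underline w\ge\frac{m^{\mathsf T}\bar\rho}{1+3\delta}-\kappa\zeta. \tag{20}$$

*The gap.* Let $\Delta=\pi^{\mathsf T}(\bar w-\underline w)$. We have $1-4\delta\le(1-q)/(1+3\delta)\le1$. Thus (17) and (20) give
$$\Delta\le4\delta\,\pi^{\mathsf T}\bar w+2\kappa\zeta\le4\delta(\pi^{\mathsf T}u^*+\Delta)+2\kappa\zeta,$$
and so $\Delta\le8\delta\,\pi^{\mathsf T}u^*+4\kappa\zeta$.

Finally, compute $\min_sU^s(\bar w)$ and $\max_sU^s(\underline w)$ within $\zeta/(4\kappa)$. Add $\zeta/2$ to the first vector and subtract $\zeta/2$ from the second. By Lemmas 2.1 and 2.2 we obtain an upper solution $\bar u\le\bar w+\zeta$ and a lower solution $\underline u\ge\underline w-\zeta$. They satisfy (12). □

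**Proposition 2.2 (Estimate in the maximum norm)** *Assume (5), and let $0<\sigma<1$. At most $1+\log_2(kN)$ applications of Proposition 2.1, with $\delta=\sigma/64$, $\tau=\sigma/8$ and $\pi_{\min}\ge1/(2kN)$, produce lower and upper solutions with $\bar u-\underline u\le\sigma$.*

*Proof:* Keep the maximum of the lower solutions and the minimum of the upper solutions found so far. Let $E$ be the set where their difference exceeds $\sigma$, with $E=Z$ initially. Take for $\pi$ the mean of the uniform distributions on $E$ and on $Z$. By (12), the mean over $E$ of the new nonnegative gap is at most $2(8\delta+\tau)=\sigma/2$. Hence the size of $E$ is at least halved. □

### 2.3 Construction of a stochastic minorant

We now remove assumption (5). Suppose that $A(u)_i=d_i+D_i(Pu)_i$, where each $D_i$ is stochastic and $d_i+D_iy\le g_i(y)$. If $v\le A(v)$ and $u^*-v\le r$, then the system for $(u-v)/r$ satisfies (5). The task is to find such an $A$ with $r$ comparable to the current error bound.

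We call a system *homogeneous* if $g_i(y+t)=g_i(y)+t$ for all $t\in\mathbb R$ and all $i$. Every tangent of a homogeneous system has stochastic matrices.

**Proposition 2.3 (Homogeneous systems)** *A homogeneous system with $\|G(0)\|\le1$ can be solved within $1/(6\kappa)$ by $O(\ell)$ Newton steps and $O(\ell)$ applications of Proposition 2.1, each with $J=O(\ell)$.*

*Proof:* Start with the lower solution $v=-\kappa\mathbf 1$, for which $u^*-v\le2\kappa$. Given the current lower solution $v$, let $A$ be a tangent at $v$ and let $v^+$ be its fixed point. By comparison, $v\le v^+\le u^*$.

Apply Proposition 2.1 to the system for $(u-v^+)/(4\kappa)$, with uniform $\pi$ and $\delta=1/16$. Replace $v$ by the lower solution $\max(v,v^++4\kappa\underline u)$. By (12), the mean error $e=\pi^{\mathsf T}(u^*-v)$ is replaced by at most $e/2+4\kappa\tau$. After $n$ repetitions,
$$\|u^*-v\|\le kN\,(2^{1-n}\kappa+8\kappa\tau).$$
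It suffices to take $\tau=1/(200kN\kappa^2)$ and $n=O(\ell)$. □

**Proposition 2.4 (Halving the error)** *Consider any system, and suppose that an upper solution $\bar u$ and a number $r>0$ with $\bar u-u^*\le r$ are known. An upper solution $u'\le\bar u$ with $u'-u^*\le r/2$ can be computed by one application of Proposition 2.3, one application of Proposition 2.2 with $\sigma=1/56$, one sweep and one linear solve.*

*Proof:* After translation and scaling we have $\bar u=0$ and $-1\le u^*\le0$. Replace $g_i$ by $\max(g_i,-1)$. The solution is unchanged, we still have $g_i(0)\le0$, and upper solutions of the new system are upper solutions of the old one. Below, a vector of $\mathbb R^N$ is regarded as an element of $\mathbb R^Z$ that is constant in each cell.

*An auxiliary homogeneous system.* Let $\mu(y)=\max_ay_a$, and set
$$\tilde g_i(y)=g_i(y-\mu(y))+\mu(y),\qquad \tilde G(u)_i=\tilde g_i((Pu)_i).$$
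Each component of $\tilde g_i$ is a supremum of functions $d+p\cdot y+(1-p\cdot\mathbf 1)\mu(y)$, with $p\ge0$ and $p\cdot\mathbf 1\le1$. Hence $\tilde g_i$ is admissible and homogeneous, and one sweep provides its tangents. The function $s\mapsto g_i(y+s)-s$ is nonincreasing, and $-1\le g_i\le0$ on nonpositive vectors. Therefore
$$\mu-1\le\tilde g_i\le\mu,\qquad \tilde g_i(y)\le g_i(y)\ \text{ if } y\le0,\qquad g_i(y+s)\le\tilde g_i(y)+s\ \text{ if } s\ge-\mu(y). \tag{21}$$

Let $W=\tilde G(W)$, and define
$$\Phi_i=-\mu(W_i),\qquad V=W+\Phi,\qquad c=\Phi-P\Phi .$$
The first relation in (21) shows that the components of $W_i$ differ by at most one, so $-1\le V\le0$. It also gives $-\Phi_i\le\mu((PW)_i)\le-(P\Phi)_i$, so $c\ge0$. By homogeneity, $\tilde G(V)=W+P\Phi=V-c$.

We compute $W$ within $1/(6\kappa)$ by Proposition 2.3. We form $V$ and $c$ from this approximation, and truncate them to $[-1,0]$ and $[0,\infty)$. Each is then within $1/(3\kappa)$ of its exact value. Keeping the same names, we have
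$$-1\le V\le0,\qquad c\ge0,\qquad\|\tilde G(V)-V+c\|\le1/\kappa. \tag{22}$$

*Damping.* Let $\alpha=1/12$ and $\hat G=G/(1+\alpha c)$. This is again a system, with matrix $\hat P_{ij}=P_{ij}/(1+\alpha c_i)$ and local mappings $y\mapsto g_i((1+\alpha c_i)y)/(1+\alpha c_i)$. For $\hat G$, the vector $u^*$ is a lower solution and zero is an upper solution. Its solution $\hat u$ thus satisfies $u^*\le\hat u\le0$.

To bound $\hat u$ from above, put $Y=V+2$. Since $2\theta\ge1$ and $PV\ge-1$, relations (21) and (22) give
$$G(Y)\le\tilde G(V)+2\theta\le Y-c .$$
Let $X=(1-\alpha)u^*+\alpha Y$. By convexity, and because $X\ge-1$,
$$G(X)\le X-\alpha c\le(1+\alpha c)X .$$
Thus $X$ is an upper solution for $\hat G$, and
$$\hat u\le X\le u^*+3\alpha=u^*+1/4. \tag{23}$$

*The minorant.* Let $\tilde A$ be a tangent of $\tilde G$ at $V$, and let $A=\tilde A/(1+\alpha c)$. Then $A(u)_i=d_i+D_i(\hat Pu)_i$ with stochastic $D_i$. By (21), $A\le\hat G$ on nonpositive vectors. Consequently the system $\max(\hat G,A)$ also has the solution $\hat u$.

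With $s=1/\alpha$, relation (22) gives
$$\tilde A(V-s)\ge V-c-1/\kappa-\theta s\ge V-s-c\ge(1+\alpha c)(V-s).$$
Hence $V-s$ is a lower solution for $A$. The fixed point $v$ of $A$ therefore satisfies $v\ge-13$, so that $\hat u-v\le13$.

*Conclusion.* The system $\max(\hat G,A)$, written for $(u-v)/14$, satisfies (5). Proposition 2.2 with $\sigma=1/56$ provides an upper solution $u''\le\hat u+1/4$ of this system, which is also an upper solution for $\hat G$. So is $u'=\min(u'',0)$. Since $u'\le0$,
$$G(u')\le(1+\alpha c)u'\le u' .$$
Finally, (23) gives $u'\le u^*+1/2$. □

*Proof of Theorem 2.1:* Under (4), the vector $\bar u_0=u_0+\kappa\|u_0-G(u_0)\|$ is an upper solution with error at most $2\kappa\|u_0-G(u_0)\|$. Repeated use of Proposition 2.4, followed by a return to the original unknowns, gives (3).

We estimate the cost by induction on $k$. One use of Proposition 2.4 involves $O(\ell)$ applications of Proposition 2.1, each with $J=O(\ell)$. It therefore requires $O(\ell^2)$ sweeps, linear solves and approximate solutions of (6). System (19) has $O(J\nu)$ nonzero entries and occurs once per application. Every other linear system has $O(\nu)$ nonzero entries. This proves the theorem for $k=1$, where (6) is trivial.

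Let $k\ge2$. By (15) and $0\le\underline w\le1$, the data in each problem (6) are bounded by a polynomial in $N\kappa$. The same holds for its solution and for the reciprocal of the required accuracy. Lemma 2.3 and the induction hypothesis allow us to solve it in $O(\ell)$ iterations, each of cost $O(\ell^{3k-4})$. The total is $O(\ell^2\cdot\ell\cdot\ell^{3k-4})=O(\ell^{3k-1})$, with an additional factor $\nu$ for matrix entries and arithmetic operations. □

**Remark 2.2** A residual estimate remains available when $L$ is singular, as with Neumann conditions. Suppose only that $P\ge0$, that $P\mathbf 1\le1$, and that (2) has a solution within distance $r$ of $u_0$. For $0<\varepsilon\le1/2$, the mapping $u\mapsto G((1-\varepsilon)u+\varepsilon u_0)$ defines a system with $\kappa=1/\varepsilon$. Its solution is within $r$ of that solution of (2), so its residual in (2) is at most $2\varepsilon r$. A residual $O(\varepsilon r)$ is thus reached with $O(\log^{3k}(N/\varepsilon))$ solves.

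### 2.4 Convergence with inexact linear solves

**Proposition 2.5** *There is a constant $c_k$ such that, for systems satisfying (4), Theorem 2.1 remains valid when every linear system is solved with an error of at most $(2N\kappa)^{-c_k}$ times the norm of its right-hand side. Sweeps and the remaining arithmetic are assumed exact.*

*Proof:* We use induction on $k$ to handle the problems (6). After the normalization in Proposition 2.4, all right-hand sides are polynomially bounded in $N\kappa$. Let $\eta$ bound the absolute errors of the solves. We call a quantity *small* if it is at most $\eta$ times a fixed polynomial in $N\kappa$.

Consider first the fixed points of affine mappings in Propositions 2.3 and 2.4. Subtracting $2\kappa\eta$ from the computed vector restores $v\le A(v)$, which is what (5) requires. The resulting loss is small. It is absorbed by the margins in the scalings $4\kappa$ and $14$, and in the choice of $\tau$.

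Next consider Section 2.2. To the sets $S_n$ and minorants $(\gamma_n,K_n)$ actually selected, associate the exact vectors $x_n$, $\beta_n$, $\rho_n$ and $w_n=M\rho_n$ given by steps 3 and 4. Once these selections are fixed, $x_n$ does not depend on $\rho_n$. Since $m\ge\pi$, the error in $\beta_n$ and the relative error in $\rho_n$ are small.

Suppose that (11) holds for the exact vectors before round $n$. Then (15) holds at round $n$, so the error in $w_n$ is small. For large $c_k$ it is below $\zeta/16$, and the minorant is evaluated within $\zeta/8$. The gap in (9) is at most $\zeta/4$, while the threshold in step 2 is $\zeta/2$. Hence (11) holds at round $n$ as well.

The proof of Proposition 2.1 therefore applies to the exact vectors. In (19) we replace any negative computed weights by zero. The exact weights of each row sum to at least $\pi_{\min}$, so the errors in $\underline w$ and $\bar w$ are small. Since $U$ is $1$-Lipschitz, the final accuracy $\zeta/(4\kappa)$ can still be met. □

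We combine this with the following result of [1], which builds on the directed Laplacian solver of [7]. Let $T\ge0$ be an $n\times n$ matrix with spectral radius below one, and let a bound $\kappa\ge\|(I-T)^{-1}\|$ be known. Then a system with matrix $I-T$ or $(I-T)^{\mathsf T}$ can be solved to relative accuracy $\eta$, with high probability, in $(n+\operatorname{nnz}T)\log^{O(1)}(n\kappa/\eta)$ arithmetic operations.

**Corollary 2.1 (Nearly linear time)** *Fix $k$, assume $(A_1)$–$(A_2)$, and let $0<\varepsilon<1$. With high probability, a randomized algorithm computes $u$ with $\|u-u^*\|\le\varepsilon\|u_0-G(u_0)\|$, using $\nu\log^{O(1)}(N\kappa/\varepsilon)$ arithmetic operations and $\log^{O(1)}(N\kappa/\varepsilon)$ sweeps. The exponents depend on $k$.*

*Proof:* Compute $\omega$ with $\|(I-P)\omega-\mathbf 1\|\le1/2$. Then $1/2\le\omega\le3\kappa/2$, and scaling by $\omega$ gives (4) with $3\kappa$ in place of $\kappa$. Apply Proposition 2.5. A failed linear solve is detected from its residual and repeated. □

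## 3 Applications

**Concave cooperative systems.** The next statement expresses $(A_2)$ in terms of the original nonlinearity.

**Proposition 3.1** *Assume that each component $f_{ia}:\mathbb R^k\to\mathbb R$ is concave, is nonincreasing in every variable other than the $a$-th, and satisfies $f_{ia}(v+t)\ge f_{ia}(v)$ for $t\ge0$. Then $g_i$ is well defined and admissible.*

*Proof:* Let $F=I+f_i/L_{ii}$. We claim that $F(v)\le F(v')+t$, with $t\ge0$, implies $v\le v'+t$. Otherwise $s=\max_a(v_a-v'_a)>t$. At a maximizing index, $f_{ia}(v)\ge f_{ia}(v'+s)\ge f_{ia}(v')$. This gives $F_a(v)\ge F_a(v')+s$, a contradiction.

Thus $\|v-v'\|\le\|F(v)-F(v')\|$. The continuous mapping $F$ is injective with closed range, and its range is open by invariance of domain. It is therefore bijective. The claim shows that $F^{-1}$ is order preserving and that $F^{-1}(y+t)\le F^{-1}(y)+t$. An order-preserving inverse of a concave mapping is convex. □

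Admissibility is preserved under pointwise limits of the $g_i$, so infinitely stiff limits are included. For $k=1$ and the discretizations considered in [4], the extended inverse constructed there gives an admissible mapping.

**Optimal switching.** Let $C_i^{aa'}\in(-\infty,+\infty]$ be the cost of passing from mode $a$ to mode $a'$ in cell $i$. Assume that every cycle of switches within a cell has positive total cost. Consider
$$\min\Big((Lu)_{ia}-b_{ia},\ u_{ia}-\max_{a'\ne a}\big(u_{ia'}-C_i^{aa'}\big)\Big)=0. \tag{24}$$
Let $\bar C_i^{aa'}$ be the least cost of a chain of switches from $a$ to $a'$, with $\bar C_i^{aa}=0$. Then (24) is (2) with
$$g_{ia}(y)=\max_{a'}\big(y_{a'}+b_{ia'}/L_{ii}-\bar C_i^{aa'}\big).$$
This mapping is admissible, and a sweep costs $O(k^2N)$ operations. For fixed $k$, Corollary 2.1 therefore solves (24) in nearly linear time. No lower bound on the cycle costs, and no bound on the number of optimal switches, enters the estimate.

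Since symmetry is not required, $L$ may include upwind convection. It may also be the space-time matrix of all backward Euler steps. Whenever $N$ and $\kappa$ are polynomial in the inverse mesh size $1/h$, the number of solves is polylogarithmic in $1/(h\varepsilon)$.

**Control in an exogenous environment.** Let the cell index follow an uncontrolled Markov chain, and let $P$ be its transition matrix multiplied by a discount factor $\theta<1$. An action $\xi$ from a finite set earns $r_{ia}^\xi$. Independently of that chain, it moves a controlled state from $a$ to $a'$ with probability $p_{iaa'}^\xi$, and any missing probability represents termination. Bellman's equation is (2) with
$$g_{ia}(y)=\max_\xi\Big(r_{ia}^\xi+\sum_{a'}p_{iaa'}^\xi y_{a'}\Big).$$
The analysis of Section 2 applies with $\kappa=\max(2,1/(1-\theta))$.

**Remark 3.1** The restrictions to a fixed $k$ and to a common matrix are substantial. If $k$ is unbounded, the last example with $N=1$ is an arbitrary discounted Markov decision process. If two components may be transported by different matrices $P^1$ and $P^2$, the equations $u^1=u^2=\max(r^1+P^1u^1,\,r^2+P^2u^2)$ describe an arbitrary process with two actions. We claim no polylogarithmic bound in either situation.

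## 4 Conclusion

Under $(A_1)$–$(A_2)$ and for a fixed number of components, a mildly nonlinear system can be solved by polylogarithmically many linear systems of comparable size. The outer iterates converge monotonically and geometrically from any initial guess, and the cost estimate is independent of the stiffness.

This is a worst-case complexity result. The constants are large, and we have not tested the method numerically. We do not know whether the exponent of the logarithm can be made independent of $k$, or whether concavity can be removed for general cooperative systems.
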